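# Generalized Solutions and Exact Lower Closure for Boundary Control of the Wave Equation in Positively Curved Analytic Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation with Dirichlet control in a bounded convex domain of dimension $n\ge2$ whose boundary is analytic and has positive curvature. For controls with equi-integrable squares, we determine all Young measures generated by the control and the terminal displacement. The means must satisfy the state equation, the variances must satisfy an energy inequality along billiard trajectories, and there is no other restriction. Under growth conditions, this gives the exact relaxation of nonconvex integral costs in the controls and the terminal displacement.

## 1. INTRODUCTION

Our aim is to identify the generalized solutions of a hyperbolic boundary control problem, and to compute from them the exact defect of lower closure. The lower closure theorems of Cesari [7] and Cowles [8] require convexity in the variables which converge only weakly. Cowles' property $Q(\rho)$ frees the remaining variables from this requirement. If no relation is imposed on the weakly convergent variables, convexity is also necessary (Ioffe [12]). Accordingly, Cowles treats the pieces of the boundary one at a time, and observes that they could be unrelated measure spaces.

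For a hyperbolic state equation the pieces are related. An oscillation introduced on one of them travels to another, and neither trace converges strongly. Which oscillations on the different pieces can occur together?

We answer this question for the Dirichlet control $v$ and the terminal displacement $y$ of the wave equation. The domain has dimension $n\ge2$, positive curvature, and a nonfocusing property which holds whenever the boundary is analytic. The squares of the controls are assumed equi-integrable. The answer (Theorem 3.1) is that *only the first two moments are restricted*. Once these are compatible, the limiting distribution of values can be prescribed at will at almost every point. For instance, controls with values $\pm1$ can produce terminal states which are again asymptotically two-valued, or which have any other distribution with the same mean and variance. For $n=1$ the theorem is false.

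The analysis departs from earlier work in two ways. First, the transport of quadratic quantities along rays is well understood (Tartar [20], Gérard [11], Bardos, Lebeau and Rauch [4], Burq and Gérard [6]). The necessity of our inequality is a version of that theory for measurable weights. The new assertion is the converse, that nothing else is transported. The failure of $L_p$ estimates for $p\ne2$ (Littman [15]) is one instance of this phenomenon.

Second, the characterizations of Young measures by Kinderlehrer and Pedregal [13] and by Fonseca and Müller [10] concern local constraints, and are stated through quasiconvex functions, which cannot be listed. Here the condition is explicit. As a result the lower bound furnished by quadratic translations, a device of Murat, Tartar, Lurie and Cherkaev (see [16]), is exact for every cost in our class (Theorem 4.1).

The proof adds faster and faster oscillations, in the manner of Nash [18], so as to follow the martingale of Bass [5]. Constructions by small adapted Gaussian increments are known in finite-dimensional optimization [3, 17]. Our difficulty is that each added wave meets the boundary several times, and must have a different prescribed local intensity at each meeting. Lemma 2.2 overcomes it.

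We prove an abstract theorem first (§2). The closure theorem (§3) and the lower closure theorem (§4) are derived from it.

## 2. AN ABSTRACT CLOSURE THEOREM

Let $\Gamma$ be a standard Borel space with a finite nonatomic measure $\mu$, and let $H$ be a linear subspace of the real space $L_2(\Gamma)$.

A *Young measure* is a measurable family $\nu=(\nu_t)_{t\in\Gamma}$ of probability measures on $\mathbb R$. We write
$$\langle\nu,F\rangle=\iint F(t,z)\,d\nu_t(z)\,d\mu(t),\qquad S(\nu)=\langle\nu,z^2\rangle .$$
A sequence $z_k$ *generates* $\nu$ if $\int F(t,z_k)\,d\mu\to\langle\nu,F\rangle$ for all bounded Carathéodory functions $F$. It generates $\nu$ *regularly* if, in addition, the $z_k^2$ are equi-integrable. A *normal integrand* is a Borel function $F(t,z)$ with values in $(-\infty,+\infty]$ which is lower semicontinuous in $z$. The letter $\psi$ always denotes an integrable function. We use the following standard facts [2, 22].

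**(Y1)** A bounded sequence in $L_2$ has a subsequence which generates a Young measure and converges weakly to its mean.

**(Y2)** If $z_k$ generates $\nu$ and $F\ge-\psi$ is normal, then $\liminf\int F(t,z_k)\,d\mu\ge\langle\nu,F\rangle$.

**(Y3)** The generation is regular if and only if $\|z_k\|_2^2\to S(\nu)<\infty$. In that case $\int F(t,z_k)\,d\mu\to\langle\nu,F\rangle$ for all Carathéodory $F$ with $|F|\le\psi+Cz^2$.

A *pencil* consists of a standard Borel space $X$ with a finite measure $m$, Borel maps $p_1,\dots,p_N:X\to\Gamma$, and bounded Borel weights $w_1,\dots,w_N\ge0$. The image of $m$ under each $p_j$ is required to be absolutely continuous with respect to $\mu$. One may think of $r\in X$ as a ray which leaves energy $w_j(r)$ at the point $p_j(r)$.

We disintegrate $m=\int m^j_t\,d\mu(t)$, where $m_t^j$ is a finite measure carried by $\{p_j=t\}$. For bounded Borel $\varphi\ge0$ on $X$ we put
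$$M_t=\sum_j w_j\,m^j_t,\qquad e[\varphi](t)=\int_X\varphi\,dM_t .$$
Thus
$$\int_\Gamma c\,e[\varphi]\,d\mu=\int_X\varphi\sum_j w_j\,c(p_j)\,dm,\qquad c\in L_\infty(\Gamma).\tag{2.1}$$
We speak of a *diffuse pencil of $H$* if two conditions hold.

**(P1)** If $c\in L_\infty(\Gamma)$ and $\int cz^2\,d\mu\ge0$ for all $z\in H$, then $\sum_j w_jc(p_j)\ge0$ $m$-a.e.

**(P2)** For almost every $t$, and for all $i\neq j$ and $t'\in\Gamma$, we have $m^j_t\{p_i=t'\}=0$.

Let $\mathcal D(H)$ be the closure in $L_1(\Gamma)$ of the finite sums of densities $e[1]$ of diffuse pencils of $H$. Both conditions persist when the weights are multiplied by $\varphi$. Hence $\mathcal D(H)$ is a closed convex cone containing every $e[\varphi]$. By (P1), (2.1) and the Hahn–Banach theorem,
$$e[\varphi]\ \text{ is an }L_1\text{ limit of finite sums of squares of elements of }H.\tag{2.2}$$

We shall construct random elements of $H$ whose values at distinct points are nearly independent. A *test* is a pair $(\Pi,F)$ of the following kind. The measure $\Pi$ is a finite measure on some $\Gamma^d$, is carried by the $d$-tuples of distinct points, and has one-dimensional marginals absolutely continuous with respect to $\mu$. The function $F$ is a bounded Carathéodory function on $\Gamma^d\times\mathbb R^d$. The *discrepancy* between a random element $Z$ of $H$ and $\nu$ for this test is
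$$\int\Big|\,\mathbb E\,F\big(\mathbf t,Z(t_1),\dots,Z(t_d)\big)-\int F(\mathbf t,\cdot)\,d(\nu_{t_1}\otimes\dots\otimes\nu_{t_d})\Big|\,d\Pi(\mathbf t).$$

Let $\nu$ have mean zero and $S(\nu)<\infty$. We call $\nu$ *accessible* if, given finitely many tests and $\varepsilon>0$, there is a random element $Z$ of $H$, taking finitely many values, whose discrepancies are less than $\varepsilon$ and for which $|\mathbb E\|Z\|_2^2-S(\nu)|<\varepsilon$. The family $\nu_t=\delta_0$ is accessible.

Below, $\mathcal W$ is the quadratic Wasserstein distance. The letter $\zeta$, with or without indices, denotes independent standard Gaussian variables or vectors.

**Lemma 2.1.** (a) *If the $\nu^l$ are accessible and $\int\mathcal W(\nu_t^l,\nu_t)^2d\mu\to0$, then $\nu$ is accessible.*

(b) *An accessible Young measure is regularly generated by a sequence in $H$.*

*Proof.* (a) We have $S(\nu^l)\to S(\nu)$. Along a subsequence, $\nu^l_t\to\nu_t$ for almost every $t$. For any test the product measures then converge $\Pi$-a.e., and dominated convergence applies.

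(b) Generation of $\nu$ can be checked on a countable family of bounded Carathéodory functions $F_i$. Since $\mu$ is nonatomic, $(\mu,F_i)$ and $(\mu\otimes\mu,F_i\otimes F_i)$ are tests. They control the mean and the variance of $\int F_i(t,Z)\,d\mu$. We can therefore choose $Z_k$, on one probability space, with $\mathbb E\|Z_k\|_2^2\to S(\nu)$ and with $\int F_i(t,Z_k)\,d\mu\to\langle\nu,F_i\rangle$ in probability for each $i$.

Along a subsequence, $Z_k$ generates $\nu$ almost surely. By (Y2), $\liminf\|Z_k\|_2^2\ge S(\nu)$, and by Fatou's lemma equality holds almost surely. Choose a sample point and a further subsequence, and apply (Y3). ∎

**Lemma 2.2.** *Let $\nu$ be accessible, and let $\sigma$ be a finite sum of densities $e[1]$ of diffuse pencils of $H$. Let $\theta(t,z)\ge0$ be a bounded Carathéodory function with $\int\theta(t,\cdot)\,d\nu_t=1$ a.e. Let $\nu'_t$ be the law of*
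$$Y+\big(\sigma(t)\theta(t,Y)\big)^{1/2}\zeta,$$
*where $Y$ has law $\nu_t$ and is independent of $\zeta$. Then $\nu'$ is accessible.*

*Proof.* Let $X$ be the disjoint union of the pencils, and define $M_t$ and $e$ by summation, so that $\sigma=e[1]$. Take increasing finite partitions $\mathcal P_l$ which generate the Borel sets of $X$, each cell lying in one pencil.

*Step 1. Distinct points share almost no rays.* Let $t\neq t'$ lie outside a suitable null set. The measure $M_{t'}$ is carried by $\bigcup_i\{p_i=t'\}$, and this set is $M_t$-null by (P2). Given $\varepsilon>0$, for all large $l$ there is thus a union $U$ of cells with $M_t(X\setminus U)<\varepsilon$ and $M_{t'}(U)<\varepsilon$. Applying Schwarz's inequality on $U$ and on its complement, we obtain
$$\sum_{E\in\mathcal P_l}\big(M_t(E)M_{t'}(E)\big)^{1/2}\to0\qquad(l\to\infty).\tag{2.3}$$

*Step 2. The intensities can be adjusted at all points of a ray at once.* For a random element $Z$ put
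$$\Theta(t)=\theta(t,Z(t)),\qquad \Phi(r)=\prod_i\Theta(p_i(r)),\qquad\Phi_j(r)=\prod_{i\ne j}\Theta(p_i(r)).$$
Fix a cell $E$, and work in the pencil which contains it. Since $p_j=t$ almost everywhere for $m_t^j$,
$$e[1_E\Phi]-\Theta\,e[1_E]=\Theta\sum_jD_j,\qquad D_j(t)=\int_Ew_j(\Phi_j-1)\,dm^j_t .$$
If $N=1$, this vanishes. Otherwise let $\rho_j(t)$ be the total mass of $m^j_t$, and put
$$\Lambda_j=\int_{\{\rho_j>0\}}\rho_j(t)^{-1}\,m^j_t\otimes m_t^j\,d\mu(t).$$
Both marginals of $\Lambda_j$ equal $m$. By Schwarz's inequality,
$$\big(\mathbb E\|D_j\|_1\big)^2\le C\,\mathbb E\int_{\{\rho_j>0\}}\frac{D_j^2}{\rho_j}\,d\mu\le C'\int\big|\mathbb E\,(\Phi_j(r)-1)(\Phi_j(r')-1)\big|\,d\Lambda_j(r,r').\tag{2.4}$$

By (P2), the $2N-2$ points $p_i(r),p_i(r')$, $i\ne j$, are distinct for $\Lambda_j$-almost all $(r,r')$. Their joint distribution, together with the function
$$\Big(\prod_{i\ne j}\theta(t_i,z_i)-1\Big)\Big(\prod_{i\ne j}\theta(t'_i,z'_i)-1\Big),$$
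is therefore a test. By the normalization of $\theta$, this function has integral zero for the product of the measures $\nu_{t_i},\nu_{t_i'}$. So the last integral in (2.4) is a discrepancy between $Z$ and $\nu$, and it can be made as small as we please.

*Step 3. Choice of the random elements.* Fix finitely many tests $(\Pi,F)$. For a positive semidefinite matrix $C$ put $F_C(\mathbf t,\mathbf z)=\mathbb EF(\mathbf t,\mathbf z+C^{1/2}\zeta)$. This function is bounded, and continuous in $(\mathbf z,C)$. Set
$$C(\mathbf t,\mathbf z)=\operatorname{diag}\big(\sigma(t_i)\theta(t_i,z_i)\big),\qquad \tilde F(\mathbf t,\mathbf z)=F_{C(\mathbf t,\mathbf z)}(\mathbf t,\mathbf z).$$
The integral of $\tilde F$ for $\bigotimes\nu_{t_i}$ equals that of $F$ for $\bigotimes\nu'_{t_i}$.

Choose finitely valued $Z_l$, with associated functions $\Theta^l,\Phi^l$, such that $\mathbb E\|Z_l\|_2^2\to S(\nu)$ and the discrepancies for $(\Pi,\tilde F)$ and $(\sigma\mu,\theta)$ tend to zero. By Step 2 we may also require
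$$\sum_{E\in\mathcal P_l}\mathbb E\,\big\|e[1_E\Phi^l]-\Theta^le[1_E]\big\|_1\to0 .$$
For each value of $Z_l$ and each cell $E\in\mathcal P_l$, use (2.2) to approximate $e[1_E\Phi^l]$ by a finite sum $s_E=\sum_iz_{E,i}^2$ with $z_{E,i}\in H$. We do this so closely that
$$\delta_l(t)=\sum_{E\in\mathcal P_l}\big|s_E(t)-\Theta^l(t)M_t(E)\big|\quad\text{satisfies}\quad\mathbb E\|\delta_l\|_1\to0 .$$
With Gaussian variables independent of $Z_l$, define
$$Z_l'=Z_l+\sum_{E,i}\zeta_{E,i}\,z_{E,i}.$$

*Step 4. Passage to the limit.* Given $Z_l$, the added field is centered Gaussian. Its covariance $K_l$ satisfies
$$|K_l(t,t)-\sigma(t)\Theta^l(t)|\le\delta_l(t),\qquad|K_l(t,t')|\le\sum_E\big(s_E(t)s_E(t')\big)^{1/2}.$$
The vectors $(s_E(t)^{1/2})_E$ and $((\Theta^l(t)M_t(E))^{1/2})_E$ are at Euclidean distance at most $\delta_l(t)^{1/2}$. The second has norm at most $(\sigma(t)\sup\theta)^{1/2}$. Write $\mathbf Z_l=(Z_l(t_i))_i$. Using (2.3), we conclude that
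$$\big(K_l(t_i,t_j)\big)_{i,j}-C(\mathbf t,\mathbf Z_l)\to0\quad\text{in }\mathbb P\otimes\Pi\text{ measure}.$$

The vectors $\mathbf Z_l$ are bounded in this measure, because $\mathbb E\|Z_l\|_2^2$ is bounded. The continuity and boundedness of $F_C$ now give
$$\int\big|\mathbb EF(\mathbf t,\mathbf Z'_l)-\mathbb E\tilde F(\mathbf t,\mathbf Z_l)\big|\,d\Pi\to0 .$$
Hence the discrepancies between $Z'_l$ and $\nu'$ tend to zero. Moreover,
$$\mathbb E\|Z_l'\|_2^2=\mathbb E\|Z_l\|_2^2+\mathbb E\int K_l(t,t)\,d\mu\to S(\nu)+\int\sigma\,d\mu=S(\nu').$$
Finally, for fixed large $l$, approximate the finitely many $\zeta_{E,i}$, almost surely and in mean square, by variables with finitely many values. ∎

**Lemma 2.3.** *Let $\pi$ be a law on $\mathbb R$ with mean $0$ and variance $1$, and let $\varepsilon>0$. For every sufficiently large integer $L$ there are bounded continuous functions $\theta_0,\dots,\theta_{L-1}>0$ such that the chain*
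$$Y_0=0,\qquad Y_{l+1}=Y_l+\big(\theta_l(Y_l)/L\big)^{1/2}\zeta_l$$
*satisfies $\mathbb E\theta_l(Y_l)=1$ for all $l$, and the law of $Y_L$ is within $\mathcal W$-distance $\varepsilon$ of $\pi$.*

*Proof.* The law $\pi$ is that of $\phi(\zeta)$ for a nondecreasing function $\phi$. Truncate $\phi$, mollify it, add a small multiple of the identity, and normalize. We may thus assume that $\phi'$ is bounded below by a positive constant and that all derivatives of $\phi$ of positive order are bounded.

Let $W$ be a Brownian motion, and let $U(s,x)=\mathbb E\phi(x+W_{1-s})$. As in [5], the martingale $U(s,W_s)$ starts at $0$, has law $\pi$ at $s=1$, and has differential $U_x(s,W_s)\,dW$. The derivative of its variance is $\mathbb EU_x(s,W_s)^2$, which is Lipschitz and lies between positive constants. Take this variance as the new time. With a new Brownian motion we obtain a process $Y(s)$, $0\le s\le1$, such that
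$$dY=a(s,Y)\,dW,\qquad \mathbb E\,a(s,Y(s))^2=1,$$
where $a$ is Lipschitz and lies between positive constants.

Put $s_l=l/L$ and $\zeta_l=L^{1/2}(W_{s_{l+1}}-W_{s_l})$, and define recursively
$$\theta_l=a(s_l,\cdot)^2/\,\mathbb E\,a(s_l,Y_l)^2 .$$
Let $\epsilon_l$ be the distance in $L_2(\mathbb P)$ between $Y_l$ and $Y(s_l)$. For $s_l\le s\le s_{l+1}$, the distance between $a(s_l,Y_l)$ and the unit vector $a(s,Y(s))$ is at most $C(\epsilon_l+L^{-1/2})$. Normalizing the first vector at most doubles this distance. Itô's isometry gives
$$\epsilon_{l+1}^2\le\epsilon_l^2+CL^{-1}(\epsilon_l^2+L^{-1}),$$
and therefore $\epsilon_L^2\le C'/L$. ∎

**Theorem 2.1 (an abstract closure theorem).** *Every Young measure with mean zero whose variance $\sigma(t)=\int z^2d\nu_t$ belongs to $\mathcal D(H)$ is regularly generated by a sequence in $H$.*

*Proof.* By Lemma 2.1(b) it suffices to show that $\nu$ is accessible. Write $\nu_t$ as the dilation by $\sigma(t)^{1/2}$ of a centered law $\pi_t$ of variance $1$. Such laws form a bounded separable set for $\mathcal W$. By Lemma 2.1(a), we may assume that $\pi_t$ takes finitely many values and that $\sigma$ is a finite sum of densities of diffuse pencils.

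Apply Lemma 2.3 to these finitely many laws with a common $L$, obtaining functions $\theta_l^t$. Starting from $\delta_0$, apply Lemma 2.2 $L$ times, with $\sigma/L$ in place of $\sigma$ and with
$$\theta(t,z)=\theta_l^t\big(z\,\sigma(t)^{-1/2}\big),\qquad l=0,\dots,L-1 .$$
Where $\sigma(t)=0$ we take $\theta=1$. The result is an accessible family within distance $\varepsilon\sigma(t)^{1/2}$ of $\nu_t$. Lemma 2.1(a) completes the proof. ∎

## 3. A CLOSURE THEOREM FOR THE WAVE EQUATION

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded convex domain whose boundary is of class $C^\infty$ and has positive principal curvatures. Let $T>0$, $G=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We write $t=(\tau,\xi)$ and identify $\{T\}\times\Omega$ with $\Omega$. We take $\Gamma=\Sigma\cup\Omega$ with its surface measure $\mu$.

For $u\in L_2(G)$ and $v\in L_2(\Sigma)$, the problem
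$$x_{\tau\tau}-\Delta x=u\ \text{ in }G,\qquad x=v\ \text{ on }\Sigma,\qquad x=x_\tau=0\ \text{ at }\tau=0\tag{3.1}$$
has a unique solution by transposition, which lies in $C([0,T];L_2(\Omega))$ [14]. Its terminal displacement is
$$y=x(T,\cdot)=Ku+Bv,$$
with $K$ and $B$ bounded. Let $w$ be the free wave with zero Dirichlet data, $w(T)=0$ and $w_\tau(T)=f$. Then $K^*f=-w$, and $B^*f=\partial_\perp w$ is the outer normal derivative on $\Sigma$. Since $K^*$ is bounded into $H^1(G)$, the operator $K$ is compact.

For $r=(\xi,\omega)\in\Omega\times S^{n-1}$, let $\gamma_r(s)$ be the billiard trajectory with $\gamma_r(0)=\xi$ and $\gamma_r'(0)=\omega$. Its reflections are transversal. They occur at times $\dots<s_{-1}<0<s_1<\dots$, which do not accumulate because the curvature is positive. Let $q_j=\gamma_r(s_j)$, let $\omega_j$ be the outgoing direction there, and let $c_j>0$ be the cosine of its angle with the inner normal. Put
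$$p_0(r)=\xi,\qquad p_j(r)=(T-|s_j|,\,q_j)\quad(j\ne0).$$
For each $j\ne0$, the triple $(s_j,q_j,\omega_j)$ is a smooth system of coordinates for $r$. Thus every $p_j$ is a submersion. For a function $\lambda$ on $\Sigma$ define
$$R\lambda(r)=\sum_{0<|s_j|<T}c_j\,\lambda(p_j).$$

We assume the following nonfocusing property.

**(F)** For every $k\ge1$ and almost every $q\in\partial\Omega$, the $k$-th reflection point of a trajectory leaving $q$, regarded as a function of the initial direction, has no level set of positive measure.

**Lemma 3.1.** (a) *If $\partial\Omega$ is analytic, then* (F) *holds.*

(b) *Under* (F), *for $i\ne j$ the conditional distribution of $p_i$ given $p_j$, with respect to $d\xi\,d\omega$, almost surely has no atoms.*

*Proof.* (a) Fix $q$. The $k$-th reflection point is an analytic function on the open hemisphere of inward directions. If it has a level set of positive measure, it is constant. By the first variation formula, the length of the trajectory up to that point is then a positive constant. But this length tends to zero as the direction becomes tangent.

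(b) Suppose that $i,j\neq0$. Fixing $p_j$ fixes $(s_j,q_j)$ and leaves an absolutely continuous distribution of $\omega_j$. The assertion follows from (F), with time reversed if $i<j$.

Consider now the pair $p_0,p_j$, in either order. The derivative of a smooth map vanishes almost everywhere on each level set. It therefore suffices to show that the fibers of $p_0$ and $p_j$, both of dimension $n-1$, have the same tangent space only on a null set. In the coordinates $(s_j,q_j,\omega_j)$ this is the set where $\partial\xi/\partial\omega_j=0$.

When $s_j$ alone varies, $\xi$ runs along a chord, and $\partial\xi/\partial\omega_j$ is affine in $s_j$ with slope $-\partial\omega/\partial\omega_j$. If it vanished for two values of $s_j$, we would have $\partial(\xi,\omega)/\partial\omega_j=0$, which is impossible. Fubini's theorem concludes the proof. ∎

**Lemma 3.2.** *Let $\lambda\in C_c^\infty(\Sigma)$ and $\chi\in C_c^\infty(\Omega)$. Then $\lambda B^*\chi$ is bounded from $H^s$ to $H^s$ for all $s\ge0$. Up to a compact operator on $L_2(\Omega)$, the operator $B\lambda B^*\chi$ is a compactly supported pseudodifferential operator of order zero with principal symbol $\chi(\xi)R\lambda(\xi,\eta/|\eta|)$.*

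*Proof.* We use the standard parametrix for transversal reflection; see [21, Chapter IX], and [19, §6] for strictly convex domains. For data supported in a fixed compact subset of $\Omega$, it represents $w$, modulo a smoothing operator, by two half-waves and their finitely many reflections. The two half-waves have time frequencies of opposite signs, and follow the two halves of $\gamma_r$ backward from $\tau=T$.

On such data, therefore, $B^*$ is a finite sum of Fourier integral operators $A_j$ of order zero. The canonical relation of $A_j$ is the graph of the map which sends $(\xi,\eta)$ to the hyperbolic covector of the ray over $p_j(\xi,\eta/|\eta|)$. This gives the Sobolev bounds.

A hyperbolic covector determines its broken bicharacteristic, so these maps are injective and have disjoint ranges. Hence $A_i^*\lambda A_j$ is smoothing for $i\neq j$. By Egorov's theorem, $A_j^*\lambda A_j$ is pseudodifferential with principal symbol $d_j\lambda(p_j)$, where $d_j$ does not depend on $\lambda$.

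We compute $d_j$ from the energy identity, read on principal symbols. Each half-wave carries one half of the energy $\int(|w_\tau|^2+|\nabla w|^2)=\|f\|_2^2$, and keeps it under reflection. For the $j$-th incident wave $w'$ we have $|\partial_\perp w'|=c_j|w'_\tau|$. Its energy flux density through $\Sigma$ is thus $2c_j^{-1}|\partial_\perp w'|^2$. So the symbol of $f\mapsto\partial_\perp w'$ has squared modulus $c_j/4$. Dirichlet reflection doubles the normal derivative, whence $d_j=c_j$.

Finally, the same parametrix, run forward, solves (3.1) with $u=0$ and $v=\lambda B^*\chi f$. The singularities return along the same rays, and at $\tau=T$ they lie over $\operatorname{supp}\chi$. Thus $(1-\chi')B\lambda B^*\chi$ is smoothing up to the boundary whenever $\chi'\in C_c^\infty(\Omega)$ equals $1$ near $\operatorname{supp}\chi$. ∎

We record two consequences. For real $\varphi\in C_c^\infty(\Omega)$ and $\eta\ne0$, put $f_{k,\eta}=\varphi e^{ik\eta\cdot\xi}$. Then
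$$\big\|B\lambda B^*f_{k,\eta}-R\lambda(\cdot,\eta/|\eta|)\,f_{k,\eta}\big\|_2\to0\qquad(k\to\infty).\tag{3.2}$$
Letting $\lambda$ increase to $1$, we see in particular that $R1\le\|B\|^2$. Next, the essential norm of a pseudodifferential operator of order zero is the maximum modulus of its principal symbol. Hence, if $\lambda\ge0$ and $g_k\to0$ weakly in $L_2(\Sigma)$,
$$\limsup\|\chi B(\lambda^{1/2}g_k)\|_2^2\le\max(\chi^2R\lambda)\,\limsup\|g_k\|_2^2 .\tag{3.3}$$

Let $\mathcal A$ be the set of pairs of measurable functions, $a$ on $\Sigma$ and $b$ on $\Omega$, each lying between two positive constants, such that
$$b(\xi)\sum_{0<|s_j|<T}\frac{c_j}{a(p_j)}\le1\qquad\text{for almost all }(\xi,\omega).\tag{3.4}$$
By Schwarz's inequality, (3.4) is equivalent to the requirement that, for almost all $r$,
$$b(\xi)\Big(\sum c_j\lambda_j\Big)^2\le\sum c_j\,a(p_j)\,\lambda_j^2\qquad\text{for all real }\lambda_j .\tag{3.5}$$
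So $\mathcal A$ is a convex cone, and it contains $(1,\|B\|^{-2})$. Let $\mathcal C$ be the set of pairs of nonnegative functions $\alpha\in L_1(\Sigma)$, $\beta\in L_1(\Omega)$ which satisfy the *energy inequality*
$$\int_\Omega b\,\beta\,d\xi\le\int_\Sigma a\,\alpha\,d\mu\qquad\text{for all }(a,b)\in\mathcal A.\tag{3.6}$$
A pair of functions, one on $\Sigma$ and one on $\Omega$, is regarded as a function on $\Gamma$.

**Theorem 3.1 (a closure theorem).** *Let $n\ge2$, and let $\Omega$ be a bounded smooth convex domain with positive curvature which satisfies* (F). *Let $\nu$ be a Young measure on $\Gamma$ with $S(\nu)<\infty$, with mean $(v,y)$ and variance $(\alpha,\beta)$. The following statements are equivalent.*

(i) *There are controls $v_k$ with equi-integrable squares such that $(v_k,Bv_k)$ generates $\nu$.*

(ii) *$y=Bv$ and $(\alpha,\beta)\in\mathcal C$.*

*When they hold, the $v_k$ can be chosen so that $(v_k,Bv_k)$ generates $\nu$ regularly.*

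*Proof that (i) implies (ii).* Weak continuity of $B$ gives $y=Bv$. After subtracting the means, we have $v_k\to0$ weakly in $L_2$ and $v_k^2\to\alpha$ weakly in $L_1$.

Let $(a,b)\in\mathcal A$. Choose compact sets $E\subset\Sigma$ and $E'\subset\Omega$ which consist of Lebesgue points of $a$ and $b$ respectively, and on which these functions are continuous. Their complements can be taken of arbitrarily small measure. Composition with a submersion preserves approximate continuity. Hence (3.4) implies
$$1_{E'}\,b\,R(1_E/a)\le1\qquad\text{at every }r .$$

The functions $1_E/a$ and $1_{E'}b^{1/2}$ are upper semicontinuous. They are decreasing limits of smooth, compactly supported functions $\lambda_l$ and $\chi_l$. By Dini's argument, $\limsup_l\max(\chi_l^2R\lambda_l)\le1$. Apply (3.3) to $g_k=1_Ev_k\lambda_l^{-1/2}$, noting that $g_k^2\le av_k^2$, and let $l\to\infty$. This gives
$$\limsup_k\int_{E'}b\,|B(1_Ev_k)|^2\le\int_\Sigma a\alpha .$$
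By (Y2) and the triangle inequality,
$$\Big(\int_{E'}b\beta\Big)^{1/2}\le\Big(\int_\Sigma a\alpha\Big)^{1/2}+\|b\|_\infty^{1/2}\|B\|\Big(\int_{\Sigma\setminus E}\alpha\Big)^{1/2}.$$
Letting $E$ and $E'$ exhaust $\Sigma$ and $\Omega$ in measure, we obtain (3.6).

*Proof that (ii) implies (i).* Let $H=\{(v,Bv):v\in L_2(\Sigma)\}$. By Theorem 2.1 it suffices to prove that $\mathcal C\subset\mathcal D(H)$.

*Step 1.* Let $a$ and $b$ be bounded measurable functions, of any sign, with
$$\int_\Sigma av^2\ge\int_\Omega b\,(Bv)^2\qquad\text{for all }v\in L_2(\Sigma).\tag{3.7}$$
We claim that, for each real $\lambda\in C_c^\infty(\Sigma)$,
$$a\ge0\quad\text{a.e.},\qquad R(a\lambda^2)\ge b\,(R\lambda)^2\quad\text{a.e.}\tag{3.8}$$

For the first inequality, take $\phi\in C_c^\infty(0,T)$ and a Borel set $E\subset\partial\Omega$. Take also a weakly null sequence $h_k$ in $L_2(\partial\Omega)$ with $h_k^2=1_E$. With $\Delta_D$ the Dirichlet Laplacian, we have $B(\phi h_k)=\Delta_D^{-1}B(\phi''h_k)$. This tends to zero strongly, since $\Delta_D^{-1}$ is compact. Thus $\int a\phi^21_E\ge0$, and $a\ge0$.

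For the second inequality, let $\varpi\ge0$ be continuous with compact support in $\mathbb R^n\setminus\{0\}$, and put
$$e_k=\int|\lambda B^*f_{k,\eta}|^2\,\varpi(\eta)\,d\eta .$$
These functions are uniformly bounded on $\Sigma$. Indeed, $e_k(t)^{1/2}$ is the supremum of $|\lambda B^*f(t)|$ over the functions
$$f=\varphi\int\kappa(\eta)\,\varpi(\eta)^{1/2}e^{ik\eta\cdot\xi}\,d\eta,\qquad\|\kappa\|_2\le1 .$$
Plancherel's theorem gives $\|f\|_{H^s}\le Ck^{s-n/2}$. Since $\Sigma$ has dimension $n$, Agmon's inequality and Lemma 3.2 give
$$\|\lambda B^*f\|_\infty^2\le C\,\|\lambda B^*f\|_2\,\|\lambda B^*f\|_{H^n}\le C'.$$

For smooth $a$, formula (3.2), with $a\lambda^2$ in place of $\lambda$, yields
$$\int_\Sigma a\,e_k\to\iint R(a\lambda^2)(\xi,\eta/|\eta|)\,\varphi^2\varpi\,d\xi\,d\eta .$$
This extends to bounded measurable $a$, because the $e_k$ are uniformly bounded and the $p_j$ are submersions. Now apply (3.7) to the real and imaginary parts of $\lambda B^*f_{k,\eta}$, integrate against $\varpi$, and use (3.2) on the right. We find
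$$\iint\big[R(a\lambda^2)-b\,(R\lambda)^2\big]\varphi^2\varpi\,d\xi\,d\eta\ge0 .$$
Since $\varphi$ and $\varpi$ are arbitrary, (3.8) follows.

*Step 2.* We introduce pencils of two kinds. The first has $X=\Sigma$, the identity as its only map, and weight $1$.

For the second, fix $\lambda$, a compact set $\Omega'\subset\Omega$, and a finite set $J$ of nonzero integers. Let $X$ consist of the $r\in\Omega'\times S^{n-1}$ for which $\{j:0<|s_j|<T\}=J$, with the measure $d\xi\,d\omega$. The maps are $p_0$, with weight $(R\lambda)^2$, and the $p_j$, $j\in J$, with weights $c_j\lambda(p_j)^2$.

Condition (P1) for these pencils is Step 1. Condition (P2) is void for the first kind, and is Lemma 3.1(b) for the second.

*Step 3.* Suppose that $(a,-b)\in L_\infty(\Gamma)$ is nonnegative as a functional on $\mathcal D(H)$. By (2.1) and Step 2, it satisfies (3.8). For almost every $r$ the points $p_j(r)$ are distinct, by Lemma 3.1(b). Letting $\lambda$ run through a countable uniformly dense set, we obtain (3.5). Since $a\ge0$, we may replace $b$ by $b^+$ there. Hence
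$$(a+\varepsilon,\ b^++\varepsilon\|B\|^{-2})\in\mathcal A\qquad\text{for every }\varepsilon>0 .$$
For $(\alpha,\beta)\in\mathcal C$ it follows that $\int b\beta\le\int b^+\beta\le\int a\alpha$. By the Hahn–Banach theorem, $\mathcal C\subset\mathcal D(H)$. ∎

**Corollary 3.1.** *Let $\Omega$ be as in Theorem 3.1. Let $V(t)$, $t\in\Sigma$, and $Y(\xi)$, $\xi\in\Omega$, be measurable, uniformly bounded families of nonempty compact subsets of $\mathbb R$. Consider the sequences $(v_k,Bv_k)$ with*
$$v_k(t)\in V(t)\ \text{ a.e.},\qquad\operatorname{dist}(Bv_k,Y)\to0\ \text{ in }L_2(\Omega).$$
*A pair $(v,y)$ is the weak limit of such a sequence if and only if $y=Bv$, $v\in\operatorname{co}V$ and $y\in\operatorname{co}Y$ a.e., and*
$$\Big((v-\min V)(\max V-v),\ (y-y_-)(y_+-y)\Big)\in\mathcal C .$$
*Here $y_-\le y\le y_+$ are the nearest points of $Y(\xi)$ on either side of $y(\xi)$.*

*Proof.* The first expression is the largest variance of a law on $V$ with mean $v$. The second is the smallest variance of a law on $Y$ with mean $y$. Necessity therefore follows from (Y1), (Y2) and Theorem 3.1.

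Both extreme variances are attained by laws with at most two atoms. Generate these laws regularly by Theorem 3.1, and replace $v_k(t)$ by a nearest point of $V(t)$. By (Y3), this changes $v_k$, and hence $Bv_k$, by a sequence tending to zero in $L_2$. ∎

## 4. AN EXACT LOWER CLOSURE THEOREM FOR PROBLEMS WITH DISTRIBUTED AND BOUNDARY CONTROLS

For the system (3.1) we consider the cost
$$I[u,v]=\int_Gf_0(t,u)\,dt+\int_\Sigma g_0(t,v)\,d\mu+\int_\Omega h_0(\xi,y)\,d\xi,\qquad y=Ku+Bv .$$
Here $f_0$ and $g_0$ are normal integrands, and constraints on the controls are expressed by the value $+\infty$. The function $h_0$ is Carathéodory. We assume that $I\not\equiv+\infty$ and that
$$f_0\ge\delta u^2-\psi,\qquad g_0\ge\Psi(|v|)-\psi,\qquad-\psi\le h_0\le\psi+Cy^2,\tag{4.1}$$
where $\delta>0$, $0\le\Psi\le+\infty$, and $\Psi(s)/s^2\to\infty$ as $s\to\infty$. The first two conditions hold, in particular, if the control sets are uniformly bounded and $f_0,g_0\ge-\psi$. No convexity is assumed.

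The relaxed cost is
$$\bar I[u,v]=\inf\big\{\liminf I[u_k,v_k]:\ (u_k,v_k)\to(u,v)\text{ weakly in }L_2\big\}.$$
Lower closure at $(u,v)$ means that $I[u,v]=\bar I[u,v]$.

Let $F^{**}$ denote the lower semicontinuous convex envelope of $F$ in its last variable $z$. For $(a,b)\in\mathcal A$ put
$$g_a=(g_0-az^2)^{**}+az^2,\qquad h_b=(h_0+bz^2)^{**}-bz^2 .$$
For a Young measure $\nu$ on $\Gamma$ put $J(\nu)=\langle\nu,(g_0,h_0)\rangle$.

**Theorem 4.1 (an exact lower closure theorem).** *Let $\Omega$ be as in Theorem 3.1, and assume* (4.1). *For all $u\in L_2(G)$ and $v\in L_2(\Sigma)$, with $y=Ku+Bv$,*
$$\bar I[u,v]=\int_Gf_0^{**}(t,u)\,dt+\inf_\nu J(\nu),\tag{4.2}$$
*where $\nu$ runs through the Young measures with mean $(v,y)$ and variance in $\mathcal C$. The infimum is attained when it is finite. Moreover,*
$$\bar I[u,v]=\int_Gf_0^{**}(t,u)\,dt+\sup_{(a,b)\in\mathcal A}\Big\{\int_\Sigma g_a(t,v)\,d\mu+\int_\Omega h_b(\xi,y)\,d\xi\Big\}.\tag{4.3}$$
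*Thus lower closure holds at $(u,v)$ if and only if $I[u,v]$ equals the right side of* (4.3). *The functional $\bar I$ has a minimum, and this minimum equals $\inf I$.*

*Proof.* We use a standard fact [9, Chapter IX]. If $F\ge\varepsilon z^2-\psi$ is normal, with $\varepsilon>0$, and if $\bar z\in L_2$, then
$$\int F^{**}(t,\bar z)=\min\{\langle\nu,F\rangle:\ \nu\text{ has mean }\bar z\}.\tag{4.4}$$

*The lower bound in (4.2).* Let $(u_k,v_k)\to(u,v)$ weakly, with bounded costs. By (4.1) the $v_k^2$ are equi-integrable. Also $Ku_k\to Ku$ strongly. Along a subsequence, $(v_k,Ku_k+Bv_k)$ generates a Young measure with mean $(v,y)$, and its variance lies in $\mathcal C$ by Theorem 3.1. Apply (Y2) to this sequence, and apply (Y1), (Y2) and (4.4) to the $u_k$.

*The upper bound in (4.2).* Suppose that $\int f_0^{**}(t,u)$ is finite, and let $\nu$ be a competitor with $J(\nu)<\infty$. By Theorem 3.1 there are $v_k$ such that $(v_k,Ku+Bv_k)$ generates $\nu$ regularly. The functions
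$$g^l(t,z)=\min_{z'}\{g_0(t,z')+l|z-z'|^2\},\qquad l=1,2,\dots,$$
are Carathéodory. They have at most quadratic growth, because $I\not\equiv+\infty$. By (Y3) we can choose $k_l\to\infty$ with
$$\int_\Sigma g^l(t,v_{k_l})\,d\mu\le\int_\Sigma\int g_0\,d\nu_t\,d\mu+\frac1l .$$
Let $\tilde v_l(t)$ be a measurable minimizer in the definition of $g^l(t,v_{k_l}(t))$. Then $l\|\tilde v_l-v_{k_l}\|_2^2$ is bounded, and $\int g_0(t,\tilde v_l)$ does not exceed the right side above.

Next take a minimizing Young measure in (4.4) for $f_0$ and $u$. It is regularly generated in $L_2(G)$, for instance by Theorem 2.1 with the identity pencil. The same correction gives $\tilde u_l\to u$ weakly, with $\limsup\int f_0(t,\tilde u_l)\le\int f_0^{**}(t,u)$.

The terminal states $K\tilde u_l+B\tilde v_l$ differ from $Ku+Bv_{k_l}$ by a sequence tending to zero in $L_2$. So they still generate the restriction of $\nu$ to $\Omega$ regularly. By (Y3),
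$$\limsup I[\tilde u_l,\tilde v_l]\le\int_G f_0^{**}(t,u)\,dt+J(\nu).$$

*Duality.* Let $\mathcal Y$ be the convex set of Young measures with mean $(v,y)$ for which $S(\nu)$ and $J(\nu)$ are finite. For $\nu\in\mathcal Y$ with variance $(\alpha,\beta)$, and for $(a,b)\in\mathcal A$, put
$$\begin{aligned}\mathcal L(\nu;a,b)&=J(\nu)-\int a\alpha+\int b\beta\\&=\big\langle\nu,(g_0-az^2,\ h_0+bz^2)\big\rangle+\int av^2-\int by^2 .\end{aligned}$$
This function is affine in $\nu$ and in $(a,b)$. The integrand in the second line is normal and is bounded below by some $\varepsilon z^2-\psi$. Hence the sublevel sets of $\mathcal L(\cdot\,;a,b)$ are compact in the narrow topology of Young measures. The prescribed mean is preserved in the limit because the second moments are bounded.

If $\mathcal Y\neq\emptyset$, the minimax theorem for convex functions with compact sublevel sets [1, Chapter 6, §2] gives
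$$\min_{\mathcal Y}\sup_{\mathcal A}\mathcal L=\sup_{\mathcal A}\inf_{\mathcal Y}\mathcal L .$$
Since $\mathcal A$ is a cone, the inner supremum on the left is $J(\nu)$ if $(\alpha,\beta)\in\mathcal C$, and $+\infty$ otherwise. By (4.4), the inner infimum on the right is $\int g_a(t,v)+\int h_b(\xi,y)$. This proves (4.3) and the attainment in (4.2). If $\mathcal Y=\emptyset$, both formulas give $+\infty$, again by (4.4).

Finally, a minimizing sequence for $I$ is bounded in $L_2$. At a weak limit point we have $\bar I\le\inf I$, while $\bar I\ge\inf I$ everywhere. ∎

**Remark 1.** Control on only a part of $\Sigma$ is included: elsewhere, take $g_0=+\infty$ for $v\ne0$. Any sequentially weakly continuous functional of $(u,v)$ may be added to both $I$ and $\bar I$. We do not treat running costs in $x$ which lack this continuity, nor several weakly convergent variables at the same point of $\Gamma$.

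**Remark 2.** The hypothesis $n\ge2$ cannot be dropped. If $\Omega=(0,1)$ and $T<1/2$, then $Bv(\xi)=v(T-\xi,0)$ for $\xi<T$, so the whole law is transported. Here one point of a ray determines the other, and (P2) fails.

### Examples

**Example 1.** Let $\Omega$ be the unit ball, $n\ge2$ and $T>1$. We ask for which $\varrho\ge0$ there are controls $v_k$ with values $\pm1$, tending weakly to zero, such that $|Bv_k|\to\varrho$ in $L_2(\Omega)$. Convexifying the two constraints separately would allow every $\varrho$. By Corollary 3.1, the exact condition is $(1,\varrho^2)\in\mathcal C$.

Along a trajectory the cosine $c$ is constant and the chords have length $2c$. Hence $|R1-T|\le1$. So $(1,(T+1)^{-1})\in\mathcal A$, and (3.6) forces $\varrho^2\le nT(T+1)$.

Conversely, let $(a,b)\in\mathcal A$. Taking $\lambda_j=1$ in (3.5) gives $(T-1)^2b\le Ra$. Average over $\omega$ and integrate over $\xi$, using Santaló's formula $d\xi\,d\omega=c_j\,ds_j\,dq_j\,d\omega_j$. The result is $(T-1)^2\int b\le n^{-1}\int a$.

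Thus such controls exist if $\varrho\le\sqrt n\,(T-1)$, and do not exist if $\varrho>\sqrt{nT(T+1)}$. In the first case Theorem 3.1 gives more. Controls with values $\pm1$ can produce, at time $T$, any measurable family of centered laws whose variances are at most $\varrho^2$.

**Example 2.** Theorem 2.1 also applies to several instants of observation. On the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$, $n\ge2$, consider free waves $x(\tau)=\cos(\tau|D|)v$ starting from rest. Fix times $0=\tau_0<\tau_1<\dots<\tau_N$. Let $\Gamma=\{0,\dots,N\}\times\mathbb T^n$, and let $H$ consist of the traces $(x(\tau_j))_j$.

Take $X=\mathbb T^n\times S^{n-1}$, with normalized measure on the sphere. The maps are $(0,\xi)$, with weight $1$, and $(j,\xi\pm\tau_j\omega)$ for $j\ge1$, with weights $1/4$. Condition (P2) holds because the sphere has no atoms.

To check (P1), let $(a_0,\dots,a_N)$ define a nonnegative quadratic form on $H$. For $\eta\in\mathbb Z^n\setminus\{0\}$ and $\omega=\eta/|\eta|$,
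$$e^{\pm i\tau|D|}\big(\varphi e^{ik\eta\cdot\xi}\big)=e^{\pm i\tau k|\eta|}\,\varphi(\xi\pm\tau\omega)\,e^{ik\eta\cdot\xi}+o(1)\quad\text{in }L_2 .$$
Apart from finitely many $\omega$, the two translates at each $\tau_j>0$ have disjoint supports when $\varphi$ has small support. It follows that
$$a_0(\xi)+\frac14\sum_{j\ge1}\big[a_j(\xi+\tau_j\omega)+a_j(\xi-\tau_j\omega)\big]\ge0\quad\text{for almost all }\xi .$$
By continuity of translation in $L_1$, this holds for all $\omega$.

Consequently, given any centered laws $\pi_0,\pi_1,\dots,\pi_N$ with variances $1,\tfrac12,\dots,\tfrac12$, there are free waves $x_k$ starting from rest such that $x_k(\tau_j)$ regularly generates $\pi_j$ for every $j$. All these laws may be two-valued. One may also take $\pi_0$ two-valued and $\pi_1$ without any finite moment of order greater than two, which recovers the failure of $L_p$ estimates for $p>2$.
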